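# Sharp dimension-independent constants for the degree of approximation by neural networks

Claude

*Autonomous unpublished manuscript*

Let φ be an activation function, and let s ≥ 2. We determine how many neurons a network with one hidden layer needs in order to approximate, within ε in mean square, every complex-valued periodic function of s variables whose Fourier coefficients have absolute sum at most one. For periodic φ with nonzero first Fourier coefficient and integer weights, the answer is Γε⁻² + O(1). The constant Γ is given by a univariate formula, and the error term is uniform in s. We also find the exact leading constant for an arbitrary locally square integrable φ with unrestricted real weights.

## 1. Introduction

A neural network with one hidden layer of $n$ neurons and activation function $\phi$ computes a function of the form

$$g(\mathbf x)=c_0+\sum_{j=1}^n c_j\phi(\mathbf w_j\cdot\mathbf x+b_j),\qquad \mathbf x\in\mathbf R^s. \tag{1.1}$$

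The $\mathbf w_j$ are its *weights*, the $b_j$ its *thresholds*, and the $c_j$ its *coefficients*. The *complexity problem* asks for the least $n$ that guarantees a given accuracy throughout a class of target functions. Jones [1] and Barron [2] showed that, for classes defined by integrability of the Fourier transform, the order of $n$ need not depend on $s$.

Mhaskar and Micchelli [3] obtained such a bound for every square integrable $2\pi$-periodic $\phi$ with $\hat\phi(1)\ne0$. Their main theorem states that, if $\sum|\hat f(\mathbf k)|\le1$, then $2nN$ neurons approximate $f$ in mean square within

$$\frac{\delta_n}{\sqrt{n+1}}+\frac{2\epsilon_N(\phi)}{|\hat\phi(1)|}. \tag{1.2}$$

Here $\delta_n=\delta_n(f)\le2$ tends to zero, and $\epsilon_N(\phi)$ is the error of best $N$-term trigonometric approximation of $\phi$. For the square wave, the resulting bound over the class is of order $M^{-1/4}$ with $M$ neurons.

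The best general upper bound known to us is that of Siegel and Xu [4, Theorem 3], who prove the order $n^{-1/2}$ for bounded nonconstant periodic $\phi$. Their method is Maurey's sampling argument [5], which in the present setting bounds the squared error by

$$\frac{\|\phi\|^2}{|\hat\phi(1)|^2}\cdot\frac1n. \tag{1.3}$$

For an orthonormal dictionary, such as $\phi(t)=e^{it}$ with integer weights, the worst-case squared error is known to be asymptotic to $1/(4n)$; see [6–8]. Lower bounds for cosine networks with real weights and bounded coefficients appear in [9]. We know of no determination of the optimal constant for a general activation function.

In this paper we replace (1.2) by an inequality that is attained for every $\phi$, every $n$, and every sequence of coefficient moduli. From it we obtain the required number of neurons up to an additive constant independent of $s$. This number can be smaller, by an arbitrarily large factor, than the one supplied by (1.3). We then find the leading constant for every activation function, periodic or not, with real weights. The lower bounds assume neither bounded coefficients nor the continuous selection of parameters required in [3, Theorem 2.4].

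Several ingredients have earlier sources. Approximating each exponential by translates of $\phi$ is the idea of [3], and stratified sampling was used for networks by Makovoz [10]. Our rounding argument is an instance of the Shapley–Folkman principle [11]. Lemma 3.7 is related to Boman's closedness theorem for sums of ridge functions with fixed directions [12], and its second half is a compensated compactness argument in the manner of Murat and Tartar [13].

Section 2 contains the statements and two examples, and Section 3 contains the proofs.

## 2. Main results

Let $Q^s:=[-\pi,\pi]^s$. The norm and inner product of $L^2(Q^s)$, taken with normalized Lebesgue measure, are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We write $\chi_{\mathbf k}(\mathbf x):=e^{i\mathbf k\cdot\mathbf x}$, $\hat f(\mathbf k):=\langle f,\chi_{\mathbf k}\rangle$, and

$$\|f\|_{SF}:=\sum_{\mathbf k\in\mathbf Z^s}|\hat f(\mathbf k)|,\qquad K_s:=\{f:\|f\|_{SF}\le1\}.$$

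An *activation function* is any locally square integrable Borel function $\phi:\mathbf R\to\mathbf C$. Let $\Sigma_{n,s}$ be the set of functions (1.1) with $c_j\in\mathbf C$, $b_j\in\mathbf R$, and $\mathbf w_j\in\mathbf R^s\setminus\{\mathbf 0\}$. When $\phi$ is $2\pi$-periodic, let $\Pi_{n,s}$ be the subset with integer weights.

The free constant $c_0$ costs one more neuron, of weight zero, in the convention of [3]. That paper defines networks with real coefficients, but the networks in its proof have complex ones. We use complex scalars and return to real scalars in Corollary 2.4. Put

$$E_n(f):=\inf_{g\in\Pi_{n,s}}\|f-g\|,\qquad W_{n,s}:=\sup_{f\in K_s}E_n(f),\qquad W^*_{n,s}:=\sup_{f\in K_s}\inf_{g\in\Sigma_{n,s}}\|f-g\|.$$

A *profile* is a sequence $\alpha$ with $1=\alpha_0\ge\alpha_1\ge\cdots\ge0$. Let $\check\alpha$ be the greatest convex function on $[0,\infty)$ such that $\check\alpha(m)\le\alpha_m$ for all $m$, and define

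$$\Gamma(\alpha):=\sup_{y>0}\,y\,\check\alpha(y). \tag{2.1}$$

Since $\check\alpha(y)\ge1-y$, we always have $\Gamma(\alpha)\ge1/4$. With a periodic $\phi$ we associate the univariate profile

$$\alpha_m:=\inf_{g\in\Pi_{m,1}}\|e^{it}-g\|^2. \tag{2.2}$$

Throughout, $m$, $m_j$, and $m_{\mathbf k}$ denote nonnegative integers.

**Theorem 2.1** *Let $\phi$ be a $2\pi$-periodic activation function with $\hat\phi(1)\ne0$, and let $\alpha$ be its profile (2.2).*

*(a) For $s\ge1$, $n\ge0$, and $f\in L^2(Q^s)$,*

$$E_n(f)^2\le\inf\Big\{\sum_{\mathbf k\ne\mathbf 0}|\hat f(\mathbf k)|^2\alpha_{m_{\mathbf k}}:\ \sum_{\mathbf k\ne\mathbf 0}m_{\mathbf k}\le n\Big\}. \tag{2.3}$$

*If $s\ge2$ and $f(\mathbf x)=\sum_{j\ge1}a_je^{i(x_1+jx_2)}$ with any $(a_j)\in\ell^2$, then equality holds for every $n$.*

*(b) The number $\Gamma(\alpha)$ is finite, and there is an integer $B$, depending only on $\phi$, such that*

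$$\frac{\Gamma(\alpha)}{n+B}\le W_{n,s}^2\le\frac{\Gamma(\alpha)}{n-B},\qquad n>B,\quad s\ge2. \tag{2.4}$$

*The upper bound also holds for $s=1$.*

Thus the least $n$ with $W_{n,s}\le\epsilon$ is $\Gamma(\alpha)\epsilon^{-2}+O(1)$, uniformly in $s\ge2$. The bound (1.2) corresponds to one particular allocation in (2.3), which gives $2N$ neurons to each of $n$ frequencies.

For a comparison with (1.3), take $\phi(t)=\cos t+A\cos2t$ with $A$ real. Four translates of $\phi$, spaced $\pi/2$ apart, have $e^{it}$ in their span. Hence $\alpha_4=0$ and $\Gamma(\alpha)\le1$, whereas the constant in (1.3) is $2(1+A^2)$.

The proof also shows that one may delete the second term of (1.2), while keeping both the factor that tends to zero and the control of the coefficients.

**Corollary 2.2** *Let $\phi$ be as in Theorem 2.1, $s\ge1$, and $\|f\|_{SF}<\infty$. For each $n\ge1$ there is $g\in\Pi_{n,s}$ with $\sum_{j=1}^n|c_j|\le\|f\|_{SF}/|\hat\phi(1)|$ and*

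$$\|f-g\|\le\frac{\delta_n}{\sqrt n}\|f\|_{SF},$$

*where $\delta_n=\delta_n(f,\phi)\le\sqrt2\,\|\phi\|/|\hat\phi(1)|$ and $\delta_n\to0$.*

We now let $\phi$ be arbitrary and allow real weights. The correct profile then measures the approximation of $e^{it}$ on long intervals, modulo polynomials. Let $\mathcal P_d$ denote the polynomials of total degree at most $d$ in the variables at hand. Define

$$\beta_m^d(R):=\inf_{g\in\Sigma_{m,1}+\mathcal P_d}\frac1R\int_0^R|e^{it}-g(t)|^2dt,\qquad \beta_m^d:=\lim_{R\to\infty}\beta_m^d(R),\qquad \beta_m:=\lim_{d\to\infty}\beta_m^d. \tag{2.5}$$

The set $\Sigma_{m,1}+\mathcal P_d$ is invariant under scalar multiplication and affine changes of variable. Hence $[0,R]$ may be replaced by any interval of length $R$, and $R\beta_m^d(R)$ is nonnegative and superadditive in $R$. By Fekete's lemma, the first limit exists and equals $\sup_R\beta_m^d(R)$. The second limit is that of a nonincreasing sequence. The Riemann–Lebesgue lemma gives $\beta_0^d=1$, so $\beta$ is a profile.

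**Theorem 2.3** *For every activation function $\phi$ and every $s\ge2$,*

$$\lim_{n\to\infty}n\,(W^*_{n,s})^2=\Gamma(\beta). \tag{2.6}$$

*The right-hand side does not depend on $s$, and it is finite unless $\beta_m=1$ for all $m$.*

Here we do not assert that the convergence is uniform in $s$. For real scalars, the two theorems determine the leading constant within a factor of two.

**Corollary 2.4** *Let $\phi$ be real-valued and $s\ge2$. In the setting of Theorem 2.1 or of Theorem 2.3, let $\Gamma$ be the constant of that theorem. Let $V_{n,s}$ be the corresponding worst-case error for real-valued $f\in K_s$ and real coefficients. Then*

$$\frac\Gamma4\le\liminf_{n\to\infty}nV_{n,s}^2\le\limsup_{n\to\infty}nV_{n,s}^2\le\frac\Gamma2. \tag{2.7}$$

The examples below use one fact from Section 3. Call a degree $d$ *available* if, for every $s$, there is an $L$ such that $\mathcal P_d$ lies in the closure of $\Sigma_{L,s}$ in $L^2(Q^s)$. Degree zero is always available. By Lemma 3.5, only available degrees matter in (2.5).

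**Example 1: The square wave**

Let $\phi(t)=\operatorname{sgn}\sin t$. We show that

$$\Gamma(\alpha)=\Gamma(\beta)=\pi^2/16, \tag{2.8}$$

which is one quarter of the constant in (1.3). In particular, real weights bring no asymptotic gain.

The translates $\phi(t-j\pi/m)$, $0\le j<m$, span the step functions on $2m$ equal arcs that satisfy $g(t+\pi)=-g(t)$. Averaging $e^{it}$ over these arcs gives

$$\beta_m\le\alpha_m\le1-\Big(\frac{2m}\pi\sin\frac\pi{2m}\Big)^2\le\frac{\pi^2}{12m^2}.$$

In particular, $\alpha_2\le1-8/\pi^2$, so $y\check\alpha(y)\le y(1-4y/\pi^2)\le\pi^2/16$ on $[0,2]$. On $[m,m+1]$ with $m\ge2$, we have $y\check\alpha(y)\le(m+1)\pi^2/(12m^2)\le\pi^2/16$.

For the converse, note that an element of $\Sigma_{m,1}$ takes at most $2^m$ values outside a null set. Hence no positive degree is available, and $\beta_m=\beta_m^0\ge\beta_m^0(2\pi)$. The normalized integral of $e^{it}$ over a subset of the circle of normalized measure $y$ has modulus at most $\sin(\pi y)/\pi$. Therefore, if the level sets of $g$ have measures $y_l$, then

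$$\|e^{it}-g\|^2\ge1-\pi^{-2}\sum_lh(y_l),\qquad h(y):=\frac{\sin^2\pi y}{y}=\pi\int_0^1\sin(2\pi yu)\,du.$$

For two level sets the sum is at most $4$, since $\sin\pi y\le4y(1-y)$. For four level sets it is at most $8$, since $h(y)\le2+(4\pi-8)(y-1/4)$. This tangent inequality holds on $[0,1/2]$ by concavity, and on $[1/2,1]$ because $h\le2$ there. Thus $\beta_m\ge1-4m/\pi^2$ for $m\le2$, and trivially for $m\ge3$. It follows that $\Gamma(\beta)\ge\pi^2/16$, which proves (2.8).

**Example 2: Nonperiodic activation functions**

Let $\phi(t)=\sin t+p(t)$, where $p$ is a real polynomial. Then $\beta_2=0$. Also $\beta_1\ge1/2$, as one sees by rotating the coefficient of the single neuron to the real axis and taking imaginary parts. Hence $\check\beta(y)=\max(1-y/2,0)$ and $\Gamma(\beta)=1/2$.

Here the lower bound in (2.7) is attained. Write a real $f\in K_s$ as a constant plus orthogonal sinusoids with amplitudes $a_1\ge a_2\ge\cdots$, where $\sum a_j\le1$. Keeping $n$ of them leaves a squared error of at most $a_n(1-na_n)/2\le1/(8n)$. The corresponding $n$ neurons also produce a polynomial, which a fixed number of further neurons remove to any accuracy. Indeed, if $d=\deg p\ge1$, then $\lambda^{-d}\phi(\lambda t)$ tends to a nonzero multiple of $t^d$ as $\lambda\to\infty$, so $d$ is available by Lemma 3.5.

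The logistic function behaves differently. After clearing denominators, the real part of an element of $\Sigma_{m,1}+\mathcal P_d$ is an exponential polynomial with real exponents. Its number of sign changes is therefore bounded in terms of $m$ and $d$. On a period with no sign change, its mean square deviation from $\cos t$ is at least $1/4$. Hence $(W^*_{m,1})^2\ge\beta_m\ge1/4$ for all $m$. The bound claimed for this function in [3, Example 1] thus cannot hold uniformly on $K_s$; inequality (2.22) there fails for large $|x|$.

## 3. Proofs

We begin with the allocation problem in (2.3).

**Lemma 3.1** *Let $\alpha$ be a profile.*

*(a) If $n\ge1$, $y>0$, $M=\lceil n/y\rceil$, and $m_1+\cdots+m_M\le n$, then*

$$\frac1{M^2}\sum_{j=1}^M\alpha_{m_j}\ge\frac{y\check\alpha(y)}{n+y}.$$

*(b) Suppose that $\alpha_m\to0$, and let $X\ge1$ be an integer. There is an integer $B=B(\alpha,X)$ with the following property. Given $n\ge1$ and finitely many $a_j>0$ with $\sum a_j\le1$, put $S:=\{j:na_j<X\}$. Then there are $m_j$ with $\sum m_j\le n+B$ such that $m_j=\lfloor na_j\rfloor$ for $j\notin S$, $m_j\le B$ for $j\in S$, and*

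$$\sum_{j\in S}a_j^2\alpha_{m_j}\le\frac{\Gamma(\alpha)}n\sum_{j\in S}a_j. \tag{3.1}$$

*Proof* The function $\check\alpha$ is convex and bounded, hence nonincreasing. By Jensen's inequality, the left-hand side in (a) is at least $\check\alpha(y)/M$. Since $M\le(n+y)/y$, part (a) follows.

For (b), let $T:=\{m:\check\alpha(m)=\alpha_m\}$. This set contains $0$, and $\check\alpha$ is affine between its consecutive points. It is also unbounded. That is clear if some $\alpha_m$ vanishes. Otherwise, a minimizer of $\alpha_m+\lambda m$ belongs to $T$ and tends to infinity as $\lambda\downarrow0$.

Choose $B\in T$ with $B\ge X$. For $j\in S$, take consecutive points $u_j<v_j\le B$ of $T$ with $u_j\le na_j\le v_j$. Minimize the affine function $\sum_{j\in S}a_j^2\check\alpha(y_j)$ over the polytope

$$u_j\le y_j\le v_j\quad(j\in S),\qquad \sum_{j\in S}y_j=n\sum_{j\in S}a_j.$$

The point $y_j=na_j$ shows that the minimum is at most the right-hand side of (3.1). The minimum is attained at a vertex, where all but at most one of the $y_j$ equal $u_j$ or $v_j$. Raise the exceptional coordinate to $v_j$. This adds at most $B$ to $\sum y_j$ and does not increase the function being minimized. The resulting coordinates lie in $T$ and are the required $m_j$. ■

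The errors made at different frequencies may reinforce one another through their higher harmonics. Random translations remove this effect. We write $\mathbf E$ for expectation.

**Lemma 3.2** *Let $f\in L^2(Q^s)$. For $\mathbf k\ne\mathbf 0$, let $g_{\mathbf k}$ be square integrable $2\pi$-periodic functions of one variable, all but finitely many of them zero. Let the $u_{\mathbf k}$ be independent and uniform on $[0,2\pi]$, and put*

$$G(\mathbf x):=\hat f(\mathbf 0)+\sum_{\mathbf k\ne\mathbf 0}\hat f(\mathbf k)e^{-iu_{\mathbf k}}g_{\mathbf k}(\mathbf k\cdot\mathbf x+u_{\mathbf k}).$$

*Then $\mathbf E\|f-G\|^2=\sum_{\mathbf k\ne\mathbf 0}|\hat f(\mathbf k)|^2\|e^{it}-g_{\mathbf k}\|^2$.*

*Proof* Put $r_{\mathbf k}:=e^{it}-g_{\mathbf k}$ and $Z_{\mathbf k}(\mathbf x):=e^{-iu_{\mathbf k}}r_{\mathbf k}(\mathbf k\cdot\mathbf x+u_{\mathbf k})$. Then $f-G=\sum\hat f(\mathbf k)Z_{\mathbf k}$, and $Z_{\mathbf k}=\chi_{\mathbf k}$ for all but finitely many $\mathbf k$. The map $\mathbf x\mapsto\mathbf k\cdot\mathbf x \pmod{2\pi}$ preserves normalized measure, so $\|Z_{\mathbf k}\|=\|r_{\mathbf k}\|$. Moreover, $\mathbf EZ_{\mathbf k}=\hat r_{\mathbf k}(1)\chi_{\mathbf k}$. For $\mathbf k\ne\mathbf l$, independence therefore gives $\mathbf E\langle Z_{\mathbf k},Z_{\mathbf l}\rangle=\langle\mathbf EZ_{\mathbf k},\mathbf EZ_{\mathbf l}\rangle=0$. ■

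*Proof of Theorem 2.1* Applying Lemma 3.2 with nearly optimal $g_{\mathbf k}\in\Pi_{m_{\mathbf k},1}$, and with $g_{\mathbf k}=0$ when $m_{\mathbf k}=0$, gives (2.3).

For the case of equality, let $\mathbf k_j:=(1,j,0,\dots,0)$ and $g\in\Pi_{n,s}$. Let $m_j$ count the neurons of $g$ whose weight lies in $\mathbf Z\mathbf k_j$, so that $\sum m_j\le n$. An integer vector parallel to $\mathbf k_j$ lies in $\mathbf Z\mathbf k_j$, so no other neuron has a frequency in $\mathbf Z\mathbf k_j\setminus\{\mathbf 0\}$. The projection of $f-g$ onto these frequencies is therefore $a_je^{it}-g_j(t)$, evaluated at $t=\mathbf k_j\cdot\mathbf x$, for some $g_j\in\Pi_{m_j,1}$. These frequency sets are disjoint, and so $\|f-g\|^2\ge\sum|a_j|^2\alpha_{m_j}$. This proves (a).

Next, let $\kappa:=\|\phi\|/|\hat\phi(1)|$ and $H(u):=e^{-iu}\phi(\cdot+u)/\hat\phi(1)$. The map $H$ is periodic and continuous into $L^2(Q^1)$. Its values have norm $\kappa$, and its mean is $e^{it}$. Let $\omega$ be its modulus of continuity.

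Choose independent points $u_1,\dots,u_m$, one uniformly from each of $m$ equal arcs of the circle. The network $m^{-1}\sum H(u_j)$ has mean $e^{it}$, and each $H(u_j)$ has variance at most $\min\{\kappa,\omega(2\pi/m)\}^2$. Hence there is $g_m\in\Pi_{m,1}$, whose coefficients have absolute sum $1/|\hat\phi(1)|$, such that

$$\alpha_m\le\|e^{it}-g_m\|^2\le\frac1m\min\{\kappa,\omega(2\pi/m)\}^2=o(1/m). \tag{3.2}$$

It follows that $y\check\alpha(y)\to0$ as $y\to\infty$. Thus $\Gamma:=\Gamma(\alpha)$ is finite and is attained at some $y_0$. The equality in (a), with $M=\lceil n/y_0\rceil$ coefficients equal to $1/M$, and Lemma 3.1(a) give $W_{n,s}^2\ge\Gamma/(n+y_0)$ for $s\ge2$.

For the upper bound, choose $X$ with $(m+1)\alpha_m\le\Gamma$ for $m\ge X$. By density, it suffices to consider a trigonometric polynomial $f\in K_s$. Apply Lemma 3.1(b) to the nonzero numbers $a_j$ among the $|\hat f(\mathbf k)|$, $\mathbf k\ne\mathbf 0$. For $j\notin S$ we have $m_j\ge X$ and $m_j+1>na_j$, so

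$$a_j^2\alpha_{m_j}\le\frac{a_j}n(m_j+1)\alpha_{m_j}\le\frac{\Gamma a_j}n. \tag{3.3}$$

Together with (3.1) and (2.3), this gives $W_{n+B,s}^2\le\Gamma/n$. Enlarging $B$ so that $B\ge y_0$, we obtain (2.4). ■

*Proof of Corollary 2.2* We may assume that $\|f\|_{SF}=1$. Let $g_m$ be as in (3.2), and let $g_0:=0$. The numbers $\rho_m:=(m+1)\|e^{it}-g_m\|^2$ are at most $2\kappa^2$ and tend to zero. Apply Lemma 3.2 to the functions $g_{m_{\mathbf k}}$, where $m_{\mathbf k}:=\lfloor n|\hat f(\mathbf k)|\rfloor$. This yields a network with the stated coefficient bound and with squared error at most $\delta_n^2/n$, where $\delta_n^2:=\sum_{\mathbf k\ne\mathbf 0}|\hat f(\mathbf k)|\rho_{m_{\mathbf k}}$. Dominated convergence shows that $\delta_n\to0$. ■

For the rest of this section, $\phi$ is arbitrary. We first show that a fixed function is of no help in approximating rapid oscillations. Cubes have sides parallel to the axes, and $\nu$ tends to infinity through a sequence of integers.

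**Lemma 3.3** *Let $Q'\subset\mathbf R^s$ be a cube, let $a>0$, and let $\mathbf k$ have first coordinate $1$. If $g_\nu\in\Sigma_{m,s}+\mathcal P_d$ and $h_\nu$ converges in $L^2(Q')$, then*

$$\liminf_\nu\int_{Q'}|a\chi_{\nu\mathbf k}-g_\nu-h_\nu|^2\,d\mathbf x\ge a^2\beta_m^d\,|Q'|.$$

*Proof* By the triangle inequality and density, we may replace $h_\nu$ by a fixed function $h$ that is constant on each cell of a partition of $Q'$ into cubes of side $\delta$. On a segment that crosses one cell parallel to the first axis, $g_\nu+h$ restricts to an element of $\Sigma_{m,1}+\mathcal P_d$. The mean of the integrand over this segment is thus at least $a^2\beta_m^d(\nu\delta)$. Integrate over the segments and let $\nu\to\infty$. ■

The next lemma takes the place of Lemma 3.2.

**Lemma 3.4** *Fix $m$, $d$, and $\mathbf k\in\mathbf Z^s\setminus\{\mathbf 0\}$. There are random functions $G_R\in\Sigma_{m,s}+\mathcal P_d$ such that, as $R\to\infty$, the errors $Z_R:=\chi_{\mathbf k}-G_R$ satisfy*

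$$\limsup\mathbf E\|Z_R\|^2\le\beta_m^d,\qquad \|\mathbf EZ_R-\beta_m^d\chi_{\mathbf k}\|\to0,\qquad \mathbf E\langle Z_R,\overline{Z_R}\rangle\to0. \tag{3.4}$$

*Proof* Choose $g=g_R$ within $1/R$ of the infimum in (2.5), and replace it by its best scalar multiple. Then $r:=e^{it}-g$ is orthogonal to $g$ on $[0,R]$, so

$$\frac1R\int_0^Rr(t)e^{-it}dt=\frac1R\int_0^R|r|^2dt\longrightarrow\beta_m^d,$$

and these averages are at most $1$. Let $\ell:=\pi\sum_i|k_i|$, take $u$ uniform on $[\ell,R-\ell]$, and put $G_R(\mathbf x):=e^{-iu}g(\mathbf k\cdot\mathbf x+u)$.

For $\mathbf x\in Q^s$, the variable $t=\mathbf k\cdot\mathbf x+u$ is uniform on an interval of length $R-2\ell$ that contains $[2\ell,R-2\ell]$ and is contained in $[0,R]$. Also,

$$Z_R(\mathbf x)=\chi_{\mathbf k}(\mathbf x)\,r(t)e^{-it}.$$

The first assertion follows. So does the second, because the integral of $|r|$ over the omitted part of $[0,R]$ is at most $\sqrt{2\ell R}$.

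For the third, note that the contribution of $t\in[2\ell,R-2\ell]$ to $\mathbf E\,Z_R(\mathbf x)^2$ is a constant multiple of $\chi_{2\mathbf k}(\mathbf x)$, whose integral vanishes. The remaining contribution has modulus at most

$$\frac1{R-2\ell}\Big(\int_0^R|r|^2dt-(R-4\ell)\beta_m^d(R-4\ell)\Big),$$

which tends to zero. ■

Let $f$ be a trigonometric polynomial. Apply Lemma 3.4 independently at each of its nonzero frequencies $\mathbf k$, using $m_{\mathbf k}$ neurons there, and put $G:=\hat f(\mathbf 0)+\sum\hat f(\mathbf k)G_{\mathbf k,R}$. By (3.4) and independence, the expected cross terms tend to zero. Hence

$$\limsup_{R\to\infty}\mathbf E\|f-G\|^2\le\sum_{\mathbf k\ne\mathbf 0}|\hat f(\mathbf k)|^2\beta^d_{m_{\mathbf k}},\qquad G\in\Sigma_{\sum m_{\mathbf k},s}+\mathcal P_d. \tag{3.5}$$

We must still pay for the polynomial part of $G$.

**Lemma 3.5** *(a) If the closure of some $\Sigma_{L,1}$ contains a polynomial of exact degree $d$, then $d$ is available.*

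*(b) If $d'$ is the largest available degree not exceeding $d$, then $\beta_m^{d'}=\beta_m^d$ for all $m$.*

*Proof* Let $p$ be the polynomial in (a). If $\mathbf w\ne\mathbf 0$ and $\pi\sum|w_i|+|b|<\pi$, then the substitution $t=\mathbf w\cdot\mathbf x+b$ is bounded from $L^2(Q^1)$ to $L^2(Q^s)$. Hence $p(\mathbf w\cdot\mathbf x+b)$ lies in the closure of $\Sigma_{L,s}$.

These functions span $\mathcal P_d$. Indeed, a linear functional that annihilates them annihilates $p(\mathbf w\cdot\mathbf x+b)$ for all $\mathbf w$ and $b$. Differentiation at $\mathbf w=\mathbf 0$ then shows that it annihilates $p^{(|\gamma|)}(b)\mathbf x^\gamma$ for all $b$ and all $|\gamma|\le d$. Thus $L\dim\mathcal P_d$ neurons suffice, which proves (a).

For (b), assume that $d'<d$. Choose $g_\nu\in\Sigma_{m,1}+\mathcal P_{d'}$ and $p_\nu\in\operatorname{span}\{t^{d'+1},\dots,t^d\}$ with $\|e^{i\nu t}-g_\nu-p_\nu\|^2\to\beta_m^d$. If $\|p_\nu\|$ were unbounded, a subsequence of $g_\nu/\|p_\nu\|$ would converge to a nonzero polynomial with degree in $(d',d]$. Since $d'$ is available, this polynomial would lie in the closure of some $\Sigma_{L,1}$. By (a), this contradicts the choice of $d'$.

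Hence a subsequence of $p_\nu$ converges, and Lemma 3.3 gives $\beta_m^d\ge\beta_m^{d'}$. The reverse inequality is trivial. ■

In place of (3.2), we use the following regularity of the profile.

**Lemma 3.6** *For each $d$, the sequence $1/\beta_m^d-1$, with values in $[0,\infty]$, is superadditive in $m$.*

*Proof* Put $b:=\beta_m^d$ and $b':=\beta_{m'}^d$. If either is zero, so is $\beta^d_{m+m'}$. Otherwise, let $A:=1/b+1/b'-1$.

Take $s=1$ and an integer $k\ge1$. Let $G_R$ and $G_R'$ be independent functions given by Lemma 3.4 for $m$ and $m'$. The mean of $G_R$ tends to $(1-b)\chi_k$, and its variance is at most $b(1-b)+o(1)$. The same holds for $G'_R$ with $b'$. Adding the squared bias and the variances, we get

$$\limsup_{R\to\infty}\mathbf E\Big\|\chi_k-\frac{G_R}{bA}-\frac{G_R'}{b'A}\Big\|^2\le\frac1{A^2}+\frac{A-1}{A^2}=\frac1A.$$

Thus $\beta_{m+m'}^d(2\pi k)\le1/A$. Letting $k\to\infty$ completes the proof. ■

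For the lower bound we need a substitute for the orthogonality used in Theorem 2.1(a). With real weights, neurons in different directions are not orthogonal, and very large terms may cancel. The next lemma shows that unbounded cancellation between separated directions can involve only polynomials. A *ridge function with direction* $\theta$, where $|\theta|=1$, is a function $\psi(\theta\cdot\mathbf x)$ with $\psi$ locally square integrable.

**Lemma 3.7** *Let $\Omega:=(-\pi,\pi)^2$, and let $\theta_1,\dots,\theta_J$ be pairwise nonparallel unit vectors. Let $U_{j,\nu}$ be a sum of $n_j\ge1$ ridge functions whose directions tend to $\theta_j$, and put $N:=\sum n_j$. Suppose that $U_\nu:=\sum_jU_{j,\nu}$ is bounded in $L^2(\Omega)$. Then, along a subsequence, there are $p_{j,\nu}\in\mathcal P_{N-1}$ and $h_j\in L^2_{\rm loc}(\Omega)$ such that, for every closed square $Q'\subset\Omega$,*

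$$\liminf_\nu\int_\Omega|U_\nu|^2\ge\sum_{j=1}^J\liminf_\nu\int_{Q'}|U_{j,\nu}-p_{j,\nu}-h_j|^2. \tag{3.6}$$

*Proof* Let $P_{j,\nu}(\xi)$ be the product of the linear forms $\theta^\perp\cdot\xi$ over the $n_j$ directions $\theta$ in $U_{j,\nu}$, where $\perp$ denotes rotation through $\pi/2$. Then $P_{j,\nu}(\partial)U_{j,\nu}=0$ in the sense of distributions, and $P_{j,\nu}\to(\theta_j^\perp\cdot\xi)^{n_j}$.

*Step 1. We find $p_{j,\nu}$ such that $U_{j,\nu}-p_{j,\nu}$ is bounded in $L^2_{\rm loc}(\Omega)$.* If $J=1$, take $p_{1,\nu}=0$. Otherwise, fix $j$ and write $q:=N-1$, $u:=U_{j,\nu}$, $P:=P_{j,\nu}$, and $\tilde P:=\prod_{i\ne j}P_{i,\nu}$. Then

$$P(\partial)u=0,\qquad \tilde P(\partial)u=\tilde P(\partial)U_\nu.$$

Consider the linear map $(A_1,A_2)\mapsto A_1P+A_2\tilde P$, from pairs of binary forms of degrees $N-n_j-1$ and $n_j-1$ to binary forms of degree $q$. Both spaces have dimension $N$. The limits of $P$ and $\tilde P$ are coprime, so the limiting map is injective. The maps therefore have uniformly bounded inverses for large $\nu$. Solving for the monomials $\xi^\gamma$, we obtain

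$$\partial^\gamma u=T_\gamma(\partial)U_\nu,\qquad|\gamma|=q, \tag{3.7}$$

where the $T_\gamma$ are forms of degree $q$ whose coefficients are bounded in $\nu$.

Consequently $\Delta^qu=T(\partial)U_\nu$ for a form $T$ of degree $2q$ with bounded coefficients. Let $v$ be obtained from $1_\Omega U_\nu$ by applying the bounded Fourier multiplier $T(\xi)/|\xi|^{2q}$ on $\mathbf R^2$. Then $v$ is bounded in $L^2(\mathbf R^2)$, and $z:=u-v$ satisfies $\Delta^qz=0$ in $\Omega$. In particular, $z$ is smooth there.

By (3.7), the derivatives of $z$ of order $q$ are bounded in $H^{-q}(\Omega)$. They satisfy the same elliptic equation, so the interior estimates bound them uniformly on compact subsets of $\Omega$. Let $p_{j,\nu}$ be the Taylor polynomial of $z$ of degree $q-1$ at the origin. By Taylor's formula, $u-p_{j,\nu}=v+(z-p_{j,\nu})$ is bounded in $L^2_{\rm loc}(\Omega)$.

*Step 2. We prove asymptotic orthogonality.* Pass to a subsequence on which each $U_{j,\nu}-p_{j,\nu}$ converges weakly in $L^2_{\rm loc}(\Omega)$, say to $h_j$. Put $Y_{j,\nu}:=U_{j,\nu}-p_{j,\nu}-h_j$. Let $\zeta\in C_c^\infty(\Omega)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ on $Q'$.

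Fix $j$, and let $r:=Nn_j$, $D_\nu:=P_{j,\nu}(\partial)^N$, and $D:=(\theta_j^\perp\cdot\nabla)^r$. Since $r\ge N$, the operator $D_\nu$ annihilates $U_{j,\nu}-p_{j,\nu}$. Passing to the limit gives $Dh_j=0$. Therefore

$$DY_{j,\nu}=(D-D_\nu)(U_{j,\nu}-p_{j,\nu})\to0\quad\text{in }H^{-r}_{\rm loc}(\Omega).$$

By Rellich's theorem, $Y_{j,\nu}\to0$ in $H^{-1}_{\rm loc}(\Omega)$. Leibniz's rule now shows that $D(\zeta Y_{j,\nu})\to0$ in $H^{-r}(\mathbf R^2)$. In terms of the Fourier transform $F_{j,\nu}$ of $\zeta Y_{j,\nu}$, this says that

$$\int_{\mathbf R^2}\frac{|\theta_j^\perp\cdot\xi|^{2r}}{(1+|\xi|^2)^r}\,|F_{j,\nu}(\xi)|^2d\xi\to0.$$

Weak convergence also implies that $F_{j,\nu}\to0$ pointwise and boundedly, hence in $L^2$ of the unit disc. It follows that $F_{j,\nu}\to0$ in $L^2$ outside any open double cone about the line $\mathbf R\theta_j$. Choosing disjoint cones and using Plancherel's theorem, we get $\langle\zeta Y_{i,\nu},\zeta Y_{j,\nu}\rangle\to0$ for $i\ne j$.

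Finally, put $H_\nu:=U_\nu-\sum_jY_{j,\nu}=\sum_j(p_{j,\nu}+h_j)$. The sequence $\zeta H_\nu$ is bounded and lies in a fixed finite-dimensional space, so $\langle\zeta Y_{j,\nu},\zeta H_\nu\rangle\to0$. Hence

$$\int_\Omega|U_\nu|^2\ge\int|\zeta U_\nu|^2\ge\sum_j\int|\zeta Y_{j,\nu}|^2-o(1),$$

which implies (3.6). ■

*Proof of Theorem 2.3* Write $\Gamma:=\Gamma(\beta)$.

*Lower bound.* Fixing $x_3,\dots,x_s$ turns an element of $\Sigma_{n,s}$ into one of $\Sigma_{n,2}$. Thus $W^*_{n,s}\ge W^*_{n,2}$, and we may take $s=2$. Fix $n\ge1$ and $y>0$. Put $M:=\lceil n/y\rceil$, $\mathbf k_j:=(1,j)$, and

$$f_\nu:=\frac1M\sum_{j=1}^M\chi_{\nu\mathbf k_j}\in K_2.$$

Choose $g_\nu\in\Sigma_{n,2}$ with $\|f_\nu-g_\nu\|\le W^*_{n,2}+1/\nu$. Pass to a subsequence on which the direction of each neuron converges. Group the terms of $f_\nu-g_\nu$ by their limiting directions, identifying opposite directions and absorbing the constant into the first exponential.

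The group containing the $j$th exponential has the form $M^{-1}\chi_{\nu\mathbf k_j}-g_{j,\nu}$, where $g_{j,\nu}\in\Sigma_{m_j,2}$ and $\sum_{j\le M}m_j\le n$. Apply Lemma 3.7, discard from (3.6) the groups that contain no exponential, and apply Lemma 3.3 to the others. Since $\beta_m^d\ge\beta_m$ for every $d$, we get

$$(W^*_{n,2})^2\ge\frac{|Q'|}{|\Omega|}\cdot\frac1{M^2}\sum_{j=1}^M\beta_{m_j}.$$

Let $Q'$ exhaust $\Omega$. Lemma 3.1(a) gives $(W^*_{n,2})^2\ge y\check\beta(y)/(n+y)$. As $y$ is arbitrary, $\liminf n(W^*_{n,s})^2\ge\Gamma$. If every $\beta_m$ equals $1$, then $\Gamma=\infty$ and the proof is finished.

*Upper bound.* Suppose that some $\beta_m<1$, and define

$$\tau_d:=\sup_{m\ge1}\frac{1/\beta_m^d-1}m,\qquad\tau:=\sup_d\tau_d=\sup_{m\ge1}\frac{1/\beta_m-1}m\in(0,\infty].$$

By Lemma 3.6 and Fekete's lemma, $m\beta_m^d\to1/\tau_d$ as $m\to\infty$. In particular, $\beta_m=O(1/m)$ and $\Gamma<\infty$. Moreover, $\Gamma\ge1/\tau$. This is trivial if $\tau=\infty$, and otherwise it follows from $\check\beta(y)\ge1/(1+\tau y)$.

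Let $\eta>0$. We make the following choices, in order.

1. Choose $d_0$ with $1/\tau_{d_0}<\Gamma+\eta$.
2. Choose $X$ with $(m+1)\beta_m^{d_0}\le\Gamma+\eta$ for $m\ge X$.
3. Let $B=B(\beta,X)$ be given by Lemma 3.1(b).
4. Choose $d\ge d_0$ with $\beta_m^d\le\beta_m+\eta/X$ for $m\le B$.

Let $f\in K_s$ be a trigonometric polynomial. Apply Lemma 3.1(b), with the profile $\beta$, to the nonzero numbers $a_j$ among the $|\hat f(\mathbf k)|$, $\mathbf k\ne\mathbf 0$. For $j\notin S$, the computation in (3.3) gives $a_j^2\beta_{m_j}^d\le(\Gamma+\eta)a_j/n$. For $j\in S$ we have $a_j<X/n$, so (3.1) gives

$$\sum_{j\in S}a_j^2\beta^d_{m_j}\le\sum_{j\in S}a_j^2\beta_{m_j}+\frac\eta X\sum_{j\in S}a_j^2\le\frac{\Gamma+\eta}n\sum_{j\in S}a_j.$$

Thus $\sum_ja_j^2\beta_{m_j}^d\le(\Gamma+\eta)/n$.

By Lemma 3.5(b), we may replace $d$ by an available degree without changing the numbers $\beta_m^d$. Then $\mathcal P_d$ lies in the closure of some $\Sigma_{L,s}$, with $L$ independent of $f$ and $n$. From (3.5) and the density of trigonometric polynomials, we conclude that

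$$(W^*_{n+B+L,s})^2\le\frac{\Gamma+\eta}n,\qquad n\ge1.$$

Letting $n\to\infty$ and then $\eta\to0$ proves (2.6). ■

*Proof of Corollary 2.4* The real and imaginary parts of a function in $K_s$ belong to $K_s$. Approximating them separately shows that the worst-case squared error with $2n$ neurons and complex scalars is at most $2V_{n,s}^2$. This gives the lower bound.

For the upper bound, assume that $\Gamma<\infty$, and let $f\in K_s$ be a real trigonometric polynomial. Select one vector from each pair $\pm\mathbf k\ne\mathbf 0$, and put $F:=\hat f(\mathbf 0)+2\sum\hat f(\mathbf k)\chi_{\mathbf k}$, with the sum taken over the selected vectors. Then $F\in K_s$ and $\operatorname{Re}F=f$.

Let $G$ be the random approximant to $F$ used in the proof of the relevant theorem. Write $Z:=F-G=\sum\hat F(\mathbf k)Z_{\mathbf k}$. The function $\operatorname{Re}G$ has the same neurons as $G$, with real coefficients, and

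$$\|f-\operatorname{Re}G\|^2=\tfrac12\|Z\|^2+\tfrac12\operatorname{Re}\langle Z,\overline Z\rangle.$$

In the periodic case, the last term has mean zero. Indeed, $\mathbf E\langle Z_{\mathbf k},\overline{Z_{\mathbf l}}\rangle=0$ for $\mathbf k\ne\mathbf l$ because $\mathbf k+\mathbf l\ne\mathbf 0$, while $\langle Z_{\mathbf k},\overline{Z_{\mathbf k}}\rangle$ is a constant multiple of $e^{-2iu_{\mathbf k}}$. In the general case, its mean tends to zero by (3.4), and the real polynomial part is removed by $L$ neurons as before. In both proofs the upper bound was a bound on $\mathbf E\|Z\|^2$, so it is halved for $f$. ■

## 4. Conclusions

We have shown that the asymptotic complexity of approximating $K_s$ is the same in all dimensions $s\ge2$. It is determined, through (2.1), by the errors with which small networks approximate a single exponential. For periodic activation functions and integer weights, this gives the number of neurons up to a bounded additive term. For arbitrary activation functions and real weights, it gives the exact leading constant. Two questions remain open here: the exact constant for real scalars, which we have located only within a factor of two, and the lower bound when $s=1$.
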